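# Minimax Estimation of the $L_1$ Distance to a Model, and the Price of Sharp Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ samples from an unknown distribution $P$ on $S\ge2$ symbols, and are given a model consisting of $M$ distributions. For the worst model, the minimax expected error in estimating the $L_1$ distance from $P$ to the model, or all $M$ distances at once, has order
$$\Delta_M=\min\Big\{1,\sqrt{\frac{S}{n\ln(e+S/\ln 2M)}}\Big\}$$
for all $S$, $n$ and $M$. For $M\ge 2$ the same rate, with constants depending on $\alpha$, is the additive error of hypothesis selection with expected approximation factor $1\le\alpha<3-2/M$, and of improper aggregation with factor $1\le\alpha<2$.

We also find the dependence on $\alpha$: the two errors have orders $(3-\alpha)^5\Delta_M$ and $(2-\alpha)^{5/2}\Delta_M$. This holds when $\Delta_M<1$, when $S/\ln 2M$ exceeds a fixed power of $1/(3-\alpha)$ or $1/(2-\alpha)$ respectively, and, for selection, when $M\ge4/(3-\alpha)$. Finally, for an arbitrary sequence of models, all distances can be estimated to every fixed accuracy from $o(S)$ samples if and only if the truncations of the models have metric entropy $o(S)$.

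## I. Introduction

### A. Problem formulation

Jiao, Han and Weissman [1], following Valiant and Valiant [2], showed that the distance from an unknown $P$ to one reference $Q$ is easier to estimate than $P$ itself. When $\ln n\lesssim\ln S$, an optimal estimator does with $n$ samples what the empirical distribution does with $n\ln n$. They also showed that no single estimate of $P$ has this accuracy for every $Q$.

A statistician usually stands between these extremes. She has a model, and wants to know how wrong it is and which of its members is least wrong. We determine how much of the enlargement from $n$ to $n\ln n$ survives in these problems.

Let $\mathcal M_S$ be the set of distributions on $S\ge2$ symbols. As in [1], we observe independent counts $X_i\sim\mathsf{Poi}(np_i)$, where $n\ge1$. A *model* is a nonempty closed set $\mathcal Q\subset\mathcal M_S$, and $\operatorname{dist}(P,\mathcal Q)=\min_{Q\in\mathcal Q}\|P-Q\|_1$. We study four problems, with $\alpha\ge1$.

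| Problem | Output | Loss | Minimax risk |
|---|---|---|---|
| All distances | $(\hat L_Q)_{Q\in\mathcal Q}$ | $\sup_Q\lvert\hat L_Q-\lVert P-Q\rVert_1\rvert$ | $R_{\rm all}(\mathcal Q)$ |
| Distance to the model | $\hat L$ | $\lvert\hat L-\operatorname{dist}(P,\mathcal Q)\rvert$ | $R_{\rm dist}(\mathcal Q)$ |
| Selection | $\hat Q\in\mathcal Q$ | $\lVert P-\hat Q\rVert_1-\alpha\operatorname{dist}(P,\mathcal Q)$ | $R^\alpha_{\rm sel}(\mathcal Q)$ |
| Aggregation | $\hat Q\in\mathcal M_S$ | $\lVert P-\hat Q\rVert_1-\alpha\operatorname{dist}(P,\mathcal Q)$ | $R^\alpha_{\rm agg}(\mathcal Q)$ |

Each risk is the expected loss, maximized over $P\in\mathcal M_S$ and minimized over randomized rules. An argument $M$ in place of $\mathcal Q$ denotes the supremum over models with at most $M$ members. Minimizing the estimated distances gives
$$R_{\rm dist}\le R_{\rm all},\qquad R^\alpha_{\rm agg}\le R^\alpha_{\rm sel}\le2R_{\rm all}.\tag{1}$$

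### B. Earlier work and main contributions

Selection in $L_1$ goes back to Yatracos [3] and Devroye and Lugosi [4], who obtained the factor $3$ with additive error $\sqrt{(\ln M)/n}$ on any alphabet. Randomization improves the expected factor to $3-2/M$; see [5] for $M=2$ and [9] in general. Bousquet, Kane and Moran [7] attained the factor $2$ for aggregation, and its sample complexity was reduced in [8], [10].

Smaller factors are impossible on unrestricted alphabets [6], [7], [9]. On $S$ symbols they are possible, since one can learn $P$. To our knowledge, their cost was known only to lie between a birthday-paradox bound of about $\sqrt S$ samples and the $S$ samples needed for learning.

We make three contributions.

1. **The rate for many references** (Theorems 1 and 2). The effective sample size is $n\ln(e+S/\ln2M)$. This joins the rate of [1], at $M=1$, to the rate of learning $P$, at $\ln M\asymp S$. The upper bound also covers infinite models.
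2. **A criterion for every model** (Theorem 3). The metric entropy of the truncated model decides whether its distances are easier to estimate than $P$.
3. **The price of a smaller approximation factor** (Theorems 4 and 5). Every fixed factor below the known thresholds costs as much, in order, as estimating all distances. Under the conditions of Theorem 5, this cost vanishes with exponent $5$ for selection and $5/2$ for aggregation.

Unbiased estimation of a smooth approximation, and the dual use of indistinguishable priors, come from [14], [15], [16], [1]. Our kernel is a deconvolution kernel [17]. The hard instances start from the rare spikes used in [6], [7], [9]. Conditioning on a random amount of data is borrowed from [18], [19].

Section II treats distance estimation, Section III treats selection and aggregation, and Section IV compares other approaches. The appendices contain the proofs.

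*Notation:* Constants $c,C$ and the constants in $\lesssim,\asymp$ are universal unless a subscript says otherwise. We write $x_\pm=\max\{\pm x,0\}$ and
$$\Delta(h)=1\wedge\sqrt{\frac S{n\ln(e+S/h)}},\qquad\Delta_M=\Delta(\ln2M),\qquad\Gamma_M=1\wedge\sqrt{\frac{S\wedge\ln M}n}.$$

## II. Distance Estimation with Many References

### A. Construction of the optimal estimator

We measure a model by the number of its level sets:
$$D(\mathcal Q)=\ln\Big(2\max_{u\in\mathbb R^S}\#\big\{\{i:q_i>u_i\}:Q\in\mathcal Q\big\}\Big).$$
Thus $D(\mathcal Q)\le\ln(2|\mathcal Q|)$, and $D(\mathcal Q)\le2S$ always.

Fix a real even Schwartz function $k$ whose Fourier transform $\hat k(\xi)=\int k(v)e^{-i\xi v}dv$ equals $1$ on $[-4,4]$ and vanishes outside $[-5,5]$. Then $\int k=1$ and all higher moments of $k$ vanish. For $t>0$ define $\delta$, $\ell$ and $\kappa$ by
$$\delta=(nt)^{-1/2},\qquad\ell(p)=\delta(\sqrt p+\delta),\qquad\hat\kappa(\xi)=\hat k(\xi)e^{t\xi^2/4}.$$

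**Estimator Construction 1.** Let $h=D(\mathcal Q)$. If $\Delta(h)=1$, output $\hat L_Q=1$. Otherwise take $t=\frac1{100}\ln(e+S/h)$. Independently for each $i$, draw $Y_i\ge0$ so that $2nY_i^2$ is chi-squared with $2X_i+1$ degrees of freedom. Output
$$\hat L_Q=\int\sum_{i=1}^S\big|(Y_i+\delta v)^2-q_i\big|\,\kappa(v)\,dv.$$

This is a signed mixture of plug-in estimators, and the mixture does not depend on $Q$. For a Lipschitz function $f$ on $[0,\infty)$, put
$$Tf(p)=\int f\big((\sqrt p+\delta v)^2\big)k(v)\,dv,\qquad f^\sharp(y)=\int f\big((y+\delta v)^2\big)\kappa(v)\,dv.$$

**Lemma 1.** *$Y_i$ has the law of $|\sqrt{p_i}+Z_i/\sqrt{2n}|$, where $Z_i$ is standard normal. If $f$ is 1-Lipschitz, then $\mathbb Ef^\sharp(Y_i)=Tf(p_i)$ and $|Tf-f|\lesssim\ell$. Moreover, $\int(1+|v|)^2|\kappa(v)|dv\lesssim e^{7t}$.*

**Theorem 1.** *For every model $\mathcal Q$, Construction 1 satisfies*
$$\sup_P\mathbb E\sup_{Q\in\mathcal Q}\big|\hat L_Q-\|P-Q\|_1\big|\lesssim\Delta(D(\mathcal Q)).$$
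*The same holds for sets of subprobability vectors.*

### B. Minimax lower bound

**Theorem 2.** *For all $S\ge2$, $n\ge1$ and $M\ge1$,*
$$R_{\rm dist}(M)\asymp R_{\rm all}(M)\asymp\Delta_M.$$
*If $\ln2M\le S$, both rates are unchanged when the $M$ references are unknown and each is observed through its own independent sample of size $n$.*

The large-alphabet lower bounds all rest on the following lemma. It makes priors indistinguishable by correcting their low frequencies. Let $\omega$ be the probability density proportional to $(1+|v|)^{-6}$.

**Lemma 2.** *Let $t\ge1$ and $\eta>0$. Let $\nu_*$ and $(\nu_a)$ be compactly supported laws on $\mathbb R$ with $|(\nu_a-\nu_*)*k|\le\eta\omega$ pointwise. Set*
$$\tilde\nu_a=\frac{\nu_a+\eta\omega_a}{1+\eta},\qquad\omega_a=\omega-\eta^{-1}(\nu_a-\nu_*)*k.$$
*Then $\omega_a$ is a probability density bounded by $2\omega$, and the second moment of $\tilde\nu_a$ does not depend on $a$. For any $x_0\in\mathbb R$, the mixtures $\int\mathsf{Poi}(2n(x_0+\delta v)^2)\,\tilde\nu_a(dv)$ are pairwise within total variation $\tau:=Ce^{-t/20}$.*

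The same rate is tight for familiar infinite models.

**Corollary 1.** *The risks $R_{\rm all}(\mathcal Q)$, $R^1_{\rm sel}(\mathcal Q)$ and $R^1_{\rm agg}(\mathcal Q)$ all have order $\Delta(K)$ in each of the following cases.*

1. *$\mathcal Q$ consists of the histograms with at most $K$ intervals, where $K\ge2$ divides $S$.*
2. *$\mathcal Q$ consists of the $m\times m$ probability matrices of rank at most $r$, where $r$ divides $m$, $S=m^2$ and $K=rm$.*

### C. Arbitrary models

For $B\ge1$ and $0<\epsilon<1$, let $N(\mathcal Q,\epsilon,B)$ be the largest size of a subset of
$$\{Q\wedge(B/S):Q\in\mathcal Q\}\cup\{0\}$$
whose pairwise $L_1$ distances exceed $\epsilon$. The minimum is taken coordinatewise. Let $n_{\rm all}(\mathcal Q,\epsilon)$ and $n_{\rm sel}(\mathcal Q,\epsilon)$ be the infima of the $n\ge1$ for which $R_{\rm all}(\mathcal Q)\le\epsilon$ and $R^1_{\rm sel}(\mathcal Q)\le\epsilon$, respectively.

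**Theorem 3.** *Let $\mathcal Q$ be any model, $N=N(\mathcal Q,\epsilon,B)$ and $S_*=S/\ln(e+S/\ln2N)$.*

1. *$n_{\rm all}(\mathcal Q,2\epsilon)\lesssim\epsilon^{-2}(S_*+S/B)$.*
2. *If $N\ge2$, then $n_{\rm all}(\mathcal Q,c\epsilon/B)\gtrsim_{\epsilon,B}S_*$.*
3. *If all probabilities in $\mathcal Q$ are at most $B/S$, the term $S/B$ can be omitted in part 1. If in addition $N\ge3$, then $n_{\rm sel}(\mathcal Q,c\epsilon/B)\gtrsim_{\epsilon,B}S_*$.*

The first two parts immediately give the criterion.

**Corollary 2.** *For models $\mathcal Q_S\subset\mathcal M_S$, we have $n_{\rm all}(\mathcal Q_S,\epsilon)=o(S)$ for every $\epsilon>0$ if and only if $\ln N(\mathcal Q_S,\epsilon,B)=o(S)$ for all $\epsilon$ and $B$.*

## III. Selection and Aggregation

### A. The two thresholds

**Theorem 4.** *For all $S\ge2$, $n\ge1$, $M\ge2$ and $\alpha\ge1$,*
$$R^\alpha_{\rm sel}(M)\asymp_\alpha\begin{cases}\Delta_M,&\alpha<3-2/M,\\ \Gamma_M,&\alpha\ge3-2/M,\end{cases}\qquad R^\alpha_{\rm agg}(M)\asymp_\alpha\begin{cases}\Delta_M,&\alpha<2,\\ \Gamma_M,&\alpha\ge2.\end{cases}$$

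The location of the thresholds is known, as explained in Section I. The new assertion is the rate below them. There, a small additive error $\epsilon$ requires order $S/(\epsilon^2\ln(e+S/\ln2M))$ samples, and this many suffice.

### B. The critical exponents

**Theorem 5.** *Let $M\ge2$, $h=\ln2M$ and $n\ge S/\ln(e+S/h)$.*

1. *If $0<\gamma\le2$, $M\ge4/\gamma$ and $h\le\gamma^{15}S$, then $R^{3-\gamma}_{\rm sel}(M)\asymp\gamma^5\Delta_M$.*
2. *If $0<\gamma\le1$ and $h\le\gamma^{15}S$, then $R^{2-\gamma}_{\rm agg}(M)\asymp\gamma^{5/2}\Delta_M$.*

*The constants are universal.*

**Remark 1.** The exponents can be understood as follows. Measure probabilities in units of $\Delta_M/S$ around the uniform distribution. In a hard instance, $p_i$ usually equals the best reference, at $\pm\beta$. With probability of order $\gamma$ it jumps to $\mp L$, where $L\asymp\beta/\gamma$, so that its mean reveals nothing.

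For aggregation, the two signs first differ in the third moment. Hiding this costs $\beta L^2$, which must be below the gain $\gamma\beta$. Hence $L\asymp\gamma^{1/2}$, and the gain is $\gamma^{5/2}$.

For selection, each reference can perturb only a fraction of order $\gamma$ of the symbols, so the gain is $\gamma^2\beta$. Perturbed and unperturbed symbols differ in the second moment, and hiding this costs $\beta L$. Hence $L\asymp\gamma^2$, and the gain is $\gamma^5$.

The upper bounds show that no instance is worse. They use a posterior under which the identity of the best reference says little about the smoothed law of each $p_i$.

**Lemma 3.** *Let $\mathcal Q=\{Q^1,\dots,Q^M\}$ with $M\ge2$. Let $P$ have a finitely supported prior, and let $J=J(P)$ index a nearest reference. There are a $\sigma$-field $\mathcal G$, generated from the data and auxiliary randomness, and a $\mathcal G$-measurable set $I$ of symbols with the following properties.*

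1. *$I$ is independent of $P$, and $\mathbb P(i\notin I)\le1/4$ for each $i$.*
2. *With $U=\mathbb E[P\mid\mathcal G]$,*
$$\epsilon_1:=\mathbb E\big\|\mathbb E[P\mid\mathcal G,J]-U\big\|_1\lesssim\sqrt{(\ln M)/n}.$$
3. *Suppose $h=\ln2M\le S$ and $n\ge S/\ln(e+S/h)$. Define $T$ and $\ell$ with $t=\frac1{100}\ln(e+S/h)$ and sample size $n/3$, and put*
$$e_{ij}=\sup_{f\ 1\text{-Lipschitz}}\big|\mathbb E[Tf(p_i)\mid\mathcal G,J=j]-\mathbb E[Tf(p_i)\mid\mathcal G]\big|.$$
*Then $\epsilon_1+\mathbb E\sum_{i\in I}e_{iJ}\lesssim(h/S)^{2/5}\Delta_M$.*

## IV. Comparison with Other Approaches

### A. Plug-in estimators

A plug-in rule that is chosen without regard to the reference cannot beat $\sqrt{S/n}$ when $n\gtrsim S$ [1]. A plug-in rule adapted to the model can. Choose $\hat P\in\mathcal M_S$ to minimize $\sup_{Q\in\mathcal Q}|\hat L_Q-\|\hat P-Q\|_1|$. The distances from $\hat P$ have at most twice the uniform error of Construction 1.

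### B. Boosting the confidence

Taking medians of $\ln M$ copies of the estimator of [1] multiplies the sample size by $\ln M$. This loses the whole gain once $M\ge S$.

The estimators of [11], [12], [13] concentrate much more strongly. With a union bound they preserve the gain for $\ln M\le S^{1-c}$, in the accuracy ranges they treat. They are the closest predecessors of Theorem 1. Theorem 2 gives the whole transition and shows that no estimator improves on it.

### C. What is not determined

All our guarantees concern expected loss. The exponents under a high-probability criterion may differ. The rules in Theorem 5 come from a minimax argument, and we do not give efficient algorithms for them. Theorem 3 is not sharp in $\epsilon$ or $B$.

## Appendix A: Auxiliary Lemmas

**Lemma 4** (Maurey–Pisier [21]). *Let $Z,Z'$ be independent standard Gaussian vectors. For finitely many locally Lipschitz functions $F_j$ with polynomially bounded gradients,*
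$$\mathbb E\max_j|F_j(Z)-\mathbb EF_j(Z)|\le\tfrac\pi2\,\mathbb E\max_j|\langle\nabla F_j(Z),Z'\rangle|.$$

**Lemma 5** (Bohr's inequality [22]). *If $g$ and $g'$ are bounded and the distributional Fourier transform of $g$ vanishes on $(-4,4)$, then $\|g\|_\infty\le\frac\pi8\|g'\|_\infty$.*

The next two lemmas apply to each of the four problems, with $\alpha\le3$. The losses extend to unnormalized vectors by the same formulas.

**Lemma 6.** *Let $\tilde P$ be a random nonnegative vector with sum $\Sigma$, observed through conditionally independent $X_i\sim\mathsf{Poi}(2n\tilde p_i)$. A rule with maximum risk $R$ yields a rule based on $(X_i)$ whose expected loss at $\tilde P$ is at most $R+C(\mathbb E|\Sigma-1|+n^{-1/2})$.*

**Lemma 7.** *Let $t\ge1\vee(16S/n)$, $\lambda=2\sqrt{S/(nt)}$ and $r\in\{2,3\}$. Let $(\mu_a)$ be centered laws on $[-1,1]$ with the same moments of order less than $r$, and with $\int|z|^rd\mu_a\le\eta$. For each $a$ there is a law of a pair $(z,X)$, with $z\sim\mu_a$, such that:*

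1. *The laws of $X$ are pairwise within total variation $\tau=Ce^{-t/20}$.*
2. *The law of $(z,X)$ dominates $1-C\eta$ times the law under which $z\sim\mu_a$ and $X\mid z\sim\mathsf{Poi}(2n(1+\lambda z)/S)$.*
3. *Draw indices $a_i$ from any prior, and then draw the pairs $(z_i,X_i)$ independently. Some symbols may be unused, with $z_i=0$ and $X_i\sim\mathsf{Poi}(2n/S)$. A rule with maximum risk $R$ yields a rule based on $(X_i)$ whose expected loss at $P^\circ=(1+\lambda z)/S$ is at most $R+C(\lambda\eta+n^{-1/2})$.*

The last lemma concerns one symbol in the setting of Lemma 3. Condition on $\mathcal G$, drop the index $i$, and consider only labels $j$ of positive posterior probability. Write $\mathbb E_j$ for expectation given also $J=j$, and set
$$a_j=q^j-u,\qquad\beta_j=|a_j|,\qquad z=\operatorname{sgn}(a_j)(p-u),\qquad A_j=\mathbb E_j|z_+-\beta_j|+|\mathbb E_jz|,$$
where $\operatorname{sgn}0=1$. Since $|p-q^j|=|z_+-\beta_j|+z_-$,
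$$|\mathbb E_jz_\pm-\beta_j|\le A_j,\qquad\beta_j\mathbb P_j(z<0)\le A_j,\qquad\mathbb E_j|p-q^j|\le\beta_j+2A_j.\tag{2}$$

**Lemma 8.** *In the setting of Lemma 3(3), let $\ell=\ell(u)$. For any two labels $j,l$:*

1. *$\beta_j\lesssim A_j+H+(A_jH\ell)^{1/3}$, where $H=\beta_l+A_l+e_l+e_j$.*
2. *If $a_j>0>a_l$, then $\beta_j\vee\beta_l\lesssim W+W^{3/5}\ell^{2/5}$, where $W=A_j+A_l+e_j+e_l$.*

## Appendix B: Proofs of the Main Theorems

### A. Proof of Theorem 1

Suppose that $h\le2S$, $n\ge S/\ln(e+S/h)$ and $t=\frac1{100}\ln(e+S/h)$. Then $S/n\lesssim t$ and $S\delta^2=100\Delta(h)^2$. Hence, for every distribution $P$,
$$\sum_i\ell(p_i)\lesssim\Delta(h),\qquad e^{8t}\sqrt{\frac hn}\lesssim\Big(\frac hS\Big)^{2/5}\Delta(h),\qquad e^{15t}\sqrt{\frac hn}\lesssim\Delta(h).\tag{3}$$

The case $\Delta(h)=1$ is trivial. Otherwise, Lemma 1 and (3) bound the bias by $C\Delta(h)$, uniformly in $Q$.

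Since $\kappa$ is even, we may replace $Y_i$ by $\sqrt{p_i}+Z_i/\sqrt{2n}$. Fix $v$, and put $W_i=Y_i+\delta v$ and $F_Q(Z)=\sum_i|W_i^2-q_i|$. The gradient of $F_Q$ has coordinates $\sqrt{2/n}\,W_i\operatorname{sgn}(W_i^2-q_i)$. Given $Z$, at most $e^h/2$ sign patterns occur. Lemma 4 and the bound for Gaussian maxima give
$$\mathbb E\sup_Q|F_Q-\mathbb EF_Q|\lesssim\sqrt{h/n}\;\mathbb E\|W\|_2\lesssim\sqrt{h/n}\,(\sqrt t+|v|).$$
This holds first for finite subsets of $\mathcal Q$, and then for $\mathcal Q$ by separability. Integrating against $|\kappa|$ gives $Ce^{8t}\sqrt{h/n}\lesssim\Delta(h)$. ∎

### B. Preparations for the lower bounds

We use two classical bounds:
$$R_{\rm dist}(M)\gtrsim n^{-1/2},\qquad R^\alpha_{\rm agg}(M)\gtrsim\Gamma_M\gtrsim n^{-1/2}\quad(M\ge2).\tag{4}$$
For the first, take the reference to be a point mass, so that the problem is to estimate $p_1$. For the second, take $d=\lfloor\log_2M\rfloor\wedge\lfloor S/2\rfloor$ pairs of symbols with masses $(1\pm c\Gamma_M)/(2d)$. Apply Assouad's lemma to the resulting $2^d$ references, with $P$ in the model.

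By (4), a lower bound $x-Cn^{-1/2}$ implies a lower bound $cx$. We use this without further comment.

For $0<\beta\le L\le1$, set $\pi_0=\beta/(\beta+L)$. Let $\mu_{\pm\beta}$ put mass $1-\pi_0$ at $\pm\beta$ and mass $\pi_0$ at $\mp L$. Let $\mu_0$ be concentrated at zero. These laws are centered, and for $a=\pm\beta$,
$$\int|z-a|\,d\mu_a=\beta,\qquad\int z^2d\mu_a=\beta L,\qquad\int|z|^3d\mu_a\le\beta L^2.$$

A vector $a\in\{0,\pm\beta\}^S$ with sum zero defines a reference $(1+\lambda a)/S$. For two such vectors $a,a'$ and any $z$, the triangle inequality gives
$$\|z-a'\|_1\ge\|z-a\|_1+\|a-a'\|_1-4\beta\,\#\{i:z_i\ne a_i\}.\tag{5}$$

### C. Proof of Theorem 2

Theorem 1 and (1) give the upper bounds. For the lower bound, form $s=\lfloor S/2\rfloor$ pairs of symbols. A word $x\in\{\pm1\}^s$ assigns the values $(\beta x_i,-\beta x_i)$ to the $i$th pair of $a$. The model is given by a code of $M'=M\wedge\lfloor e^{s/8}\rfloor$ words.

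Let $L$ be a small constant and $\beta=L/16$. Apply Lemma 7 with $r=2$ and
$$t=C_1\ln(e+S/\ln2M)+16S/n,$$
so that $\lambda\asymp\Delta_M$. Under $H_1$, draw $x$ uniformly from the code. Under $H_0$, draw it uniformly from $\{\pm1\}^s$.

Under $H_0$, the expected Hamming distance from $x$ to any fixed code is at least $s/2-\sqrt{s\ln M'/2}\ge s/4$. By (5),
$$\mathbb E_0\operatorname{dist}(P^\circ,\mathcal Q)-\mathbb E_1\operatorname{dist}(P^\circ,\mathcal Q)\ge\frac\lambda S\,s\beta(1-8\pi_0)\ge\frac{\lambda\beta}6.$$

We choose the code at random, as in Wyner's soft covering argument [20]. Let $F_\pm$ be the laws of the counts of one pair, and let $\bar F$ be their average. Then $\chi^2(F_\pm\|\bar F)\le\mathsf{TV}(F_+,F_-)\le2\tau$. For independent uniform codewords the cross terms vanish, so the laws of the data satisfy
$$\mathbb E_{\rm code}\,\chi^2(H_1\|H_0)\le\frac{(1+2\tau)^s-1}{M'}.$$
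For any constant $\epsilon_0\in(0,1)$, a large $C_1$ makes $2s\tau\le\epsilon_0\ln2M'$. The right side is then at most $2\epsilon_0$. Fix a code that attains this bound.

The target lies in $[0,2\lambda]$, and we clip the estimator to this interval. Its expectations under $H_0$ and $H_1$ then differ by at most $2\lambda\sqrt{\epsilon_0}$. Lemma 7(3) gives
$$2R_{\rm dist}(M)\ge\lambda\big(\beta/6-2\sqrt{\epsilon_0}-C\beta L\big)-Cn^{-1/2}.$$
Choose $L$, and then $\epsilon_0$, small enough.

For unknown references the lower bound persists, since samples from a known reference can be simulated. For the upper bound take $h=\ln2M$, construct $Y^j$ from the $j$th reference sample, and use
$$\hat L_j=\iint\sum_i\big|(Y_i+\delta v)^2-(Y^j_i+\delta v')^2\big|\,\kappa(v)\kappa(v')\,dv\,dv'.$$
The bias is $O(\sum_i\ell(p_i)+\sum_i\ell(q^j_i))$. Apply Lemma 4 to all the Gaussian variables together. Since $\mathbb E\max_j\|Z^j\|_2\lesssim\sqrt S$ for $h\le S$, the fluctuation is $O(e^{15t}\sqrt{h/n})$. Now use (3). ∎

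### D. Proof of Theorem 3

*Upper bounds.* Write $\bar Q=Q\wedge(B/S)$. A maximal separated set is an $\epsilon$-net. So Theorem 1 estimates all $\|P-\bar Q\|_1$ with expected uniform error $\epsilon+C\Delta(\ln2N)$.

The difference $\|P-Q\|_1-\|P-\bar Q\|_1$ is a sum of at most $S/B$ terms, each 2-Lipschitz in one $p_i$. Its plug-in estimate has expected uniform error at most
$$2\sqrt{S/B}\;\mathbb E\|X/n-P\|_2\le2\sqrt{S/(Bn)}.$$
If $Q=\bar Q$ throughout the model, this step is unnecessary.

*The prior.* Let $c_1,c_2$ be small constants depending on $\epsilon$ and $B$. We may assume that $S$ is large in terms of all these constants. Take a separated family $\bar Q^1,\dots,\bar Q^N$, omitting the zero vector for part 3. Let $Q^l$ be a member of $\mathcal Q\cup\{0\}$ with truncation $\bar Q^l$. By discarding vectors we may assume $2\le N\le e^{c_1S}$. These changes alter $S_*$ by a factor depending only on $\epsilon$ and $B$.

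The risks are nonincreasing in $n$, so it suffices to consider $n=c_2S_*$. With small universal constants, set $\theta=c\epsilon$, $\rho=c/B$ and $t=\theta S/(Bn)$. Then $\delta^2=B/(\theta S)$.

For $0\le a\le B/S$, let $\nu_a$ put mass $1-\rho$ at zero and mass $\rho/2$ at each of $\pm\sqrt a/\delta$. By Taylor's formula, Lemma 2 applies with $\nu_*=\nu_0$ and $\eta=C\rho\theta$.

Draw $J$ uniformly. For $i\ge2$, let $\tilde p_i=\delta^2V_i^2$, with independent $V_i\sim\tilde\nu_{\bar q_i^J}$. The mean of $\tilde p_i$ does not depend on $J$ and is at most $C\eta\delta^2\le1/S$. Also $\mathbb E\tilde p_i^2\lesssim\delta^2/S$. Let $\tilde p_1$ be the constant that makes $\mathbb E\Sigma=1$, so that $\mathbb E|\Sigma-1|\lesssim\delta$. With $\rho'=\rho/(1+\eta)$, for $i\ge2$ and $y\ge 0$,
$$\mathbb E[\tilde p_i\wedge y\mid J]=\rho'(\bar q_i^J\wedge y)+\phi_{iJ}(y),\tag{6}$$
where $\phi_{iJ}$ is $\eta$-Lipschitz and vanishes at zero.

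*The index cannot be decoded.* Observe $X_i\sim\mathsf{Poi}(2n\tilde p_i)$. By Lemma 2, each $X_i$ with $i\ge2$ can be coupled to a variable $X_i^0$, independent of $J$, with $\mathbb P(X_i\ne X_i^0)\le\tau$. A nonnegative integer variable of mean $x$ has entropy at most $1+\ln(1+x)$, and $\mathbb EX_i\le2$. Therefore
$$I(J;X_i)\le H(X_i\mid X_i^0)\lesssim\sqrt\tau.$$
For small $c_2$ it follows that $I(J;X)\le CSe^{-t/40}\le0.1\ln N$. By Fano's inequality, no decoder recovers $J$ with probability $0.9$.

*All distances.* Put $O_l=\sum_{i\ge2}\tilde p_i\wedge q_i^l$. Symmetrization gives
$$\mathbb E\max_l|O_l-\mathbb E[O_l\mid J]|\lesssim\delta\sqrt{\ln2N}.$$
If $Q^l=0$, then $O_l=0$. Otherwise $2O_l=\Sigma+1-\|\tilde P-Q^l\|_1-2(\tilde p_1\wedge q_1^l)$. By Lemma 6 and (6), a rule with risk $R$ provides estimates satisfying
$$\mathbb E\max_l\Big|\hat O_l-\rho'\sum_i\bar q_i^J\wedge\bar q_i^l\Big|\le R+\eta+\frac BS+C\big(\delta\sqrt{\ln2N}+n^{-1/2}\big).$$
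If $R\le c\epsilon/B$, our choices make this at most $\rho'\epsilon/40$. Now
$$2\sum_i\bar q_i^J\wedge\bar q_i^l-\|\bar Q^l\|_1=\|\bar Q^J\|_1-\|\bar Q^l-\bar Q^J\|_1.$$
So maximizing $2\hat O_l-\rho'\|\bar Q^l\|_1$ recovers $J$ with probability at least $0.9$, a contradiction.

*Selection.* Here $\hat q_i\le B/S$. Resetting $X_i$ to zero makes $\hat q_i$ independent of $\tilde p_i$ given $J$. For $i\ge2$, it changes $\hat q_i$ with probability at most $2n/S$. We may therefore use (6) with $y=\hat q_i$, at a total cost of $O(nB/S)$. Since
$$\|\tilde P-\hat Q\|_1-\|\tilde P-Q^J\|_1=2\sum_i(\tilde p_i\wedge q_i^J-\tilde p_i\wedge\hat q_i),$$
Lemma 6 gives
$$(\rho'-2\eta)\,\mathbb E\|\hat Q-Q^J\|_1\le R+C(nB/S+\delta+n^{-1/2}).$$
If $R\le c\epsilon/B$, then $\mathbb E\|\hat Q-Q^J\|_1\le\epsilon/20$. Choosing the $Q^l$ nearest to $\hat Q$ again recovers $J$ with probability at least $0.9$. ∎

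### E. Lower bounds in Theorems 4 and 5

Let $h=\ln2M$. The bounds of order $\Gamma_M$ are in (4).

*Selection.* Let $2\le m\le M$ be an integer with $\gamma_0=3-2/m-\alpha>0$, and suppose $S\ge2m$. Put
$$d=\lfloor\ln M/\ln m\rfloor\wedge\lfloor S/(2m)\rfloor,\qquad g=2\lfloor S/(2md)\rfloor.$$
Then $dg\ge S/(2m)$ and $g\lesssim1+S/h$.

Form $d$ blocks, each with $m$ groups of $g$ symbols. A reference chooses one group in each block. Its vector $a$ equals $\beta$ on a fixed half of each chosen group, $-\beta$ on the other half, and zero elsewhere. There are $m^d\le M$ references. Draw one uniformly, and apply Lemma 7 with $r=2$ and $\eta=\beta L$.

In each block, any rule finds the chosen group with probability at most $1/m+2g\tau$. A wrong choice contributes $2g\beta$ to $\|a-a'\|_1$. By (5),
$$R^\alpha_{\rm sel}(M)\ge\frac{\lambda dg\beta}S\,(\gamma_0-4g\tau-4\pi_0)-C\lambda\beta L-Cn^{-1/2}.$$
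Take $L=c\gamma_0/m$, $\beta=c\gamma_0L$ and $t=C\ln(e+g/\gamma_0)+16S/n$. This gives
$$R^\alpha_{\rm sel}(M)\gtrsim\frac{\gamma_0^3}{m^2}\Big(1\wedge\sqrt{\frac S{n\ln(e+g/\gamma_0)}}\Big).\tag{7}$$

Write $\gamma=3-\alpha$. For Theorem 4 take $m=\lfloor2/\gamma\rfloor+1$. For Theorem 5 take $m=\lceil4/\gamma\rceil$. Then $\gamma_0\ge\gamma/2$, and $h\le\gamma^{15}S$ implies $\ln(e+g/\gamma_0)\lesssim\ln(e+S/h)$. If $S<2m$, both claims follow from (4), because $\gamma^5\Delta_M\lesssim n^{-1/2}$.

*Aggregation.* Let $\gamma=2-\alpha>0$. Form $d=\lfloor\log_2M\rfloor\wedge\lfloor S/2\rfloor$ blocks of $g=2\lfloor S/(2d)\rfloor$ symbols. On each block, $a$ equals $\beta$ on one half and $-\beta$ on the other, in either of two orientations. Draw the orientations uniformly, and apply Lemma 7 with $r=3$ and $\eta=\beta L^2$.

Write $\hat q_i=(1+\lambda\hat z_i)/S$. The two laws of the counts other than $X_i$, given the orientation of the block of $i$, are within total variation $g\tau$. Keeping only their common part and using Lemma 7(2), we get
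$$\mathbb E|z_i-\hat z_i|\ge(1-g\tau)(1-C\eta)\,r_0.$$
Here $r_0$ is the Bayes absolute error for $z\sim(\mu_\beta+\mu_{-\beta})/2$, given one count with law $F_z=\mathsf{Poi}(2n(1+\lambda z)/S)$. Writing the absolute error as an integral over thresholds gives
$$r_0\ge\int\sum_x\min\{\mathbb P(z>y,X=x),\ \mathbb P(z<y,X=x)\}\,dy.$$

For $z,z'\in[-1,1]$ we have $1+\chi^2(F_z\|F_{z'})\le e^{16(z-z')^2/t}$. Thus for $|y|<\beta$ the integrand is at least $\frac12(1-\pi_0)(1-C\beta)$. For $\beta<|y|<L$ it is at least $\frac12\pi_0(1-C\pi_0)$, by the inequality $x\wedge x'\ge x-x^2/x'$. Since $(L-\beta)\pi_0=\beta(1-2\pi_0)$ and $\beta\le2\pi_0$, we obtain $r_0\ge2\beta(1-C\pi_0)$. Therefore
$$R^\alpha_{\rm agg}(M)\ge\frac{\lambda dg\beta}S\,\big(\gamma-C(\pi_0+g\tau+\eta)\big)-C\lambda\beta L^2-Cn^{-1/2}.$$
Take $L=c\sqrt\gamma$, $\beta=c\gamma L$ and $t=C\ln(e+g/\gamma)+16S/n$. As $dg\ge S/2$,
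$$R^\alpha_{\rm agg}(M)\gtrsim\gamma^{5/2}\Big(1\wedge\sqrt{\frac S{n\ln(e+g/\gamma)}}\Big).\tag{8}$$
Since $g\lesssim1+S/h$, both theorems follow as they did from (7). ∎

### F. Upper bounds in Theorems 4 and 5

Averaging over auxiliary randomness, we may regard a rule as a map from the countable sample space into a simplex. Such rules form a compact convex set, on which each risk is continuous and convex. By the minimax theorem [24], it suffices to bound the Bayes risk for every finitely supported prior.

Use Lemma 3 and the notation preceding Lemma 8. Put
$$o=\mathbb E\|P-Q^J\|_1,\qquad\mathbf A=\mathbb E\sum_iA_{iJ}.$$
The identity $|z|=2|z-\beta|+z-2|z_+-\beta|$ and the inequality $\beta_j\le\mathbb E_j|p-q^j|+|\mathbb E_jz|$ give
$$\mathbb E\|P-U\|_1\le2o-2\mathbf A+3\epsilon_1,\qquad\mathbb E\|Q^J-U\|_1\le o+\epsilon_1.\tag{9}$$

*At the thresholds.* The first inequality in (9) handles aggregation with $\alpha\ge2$.

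For selection, let $w_j=\mathbb P(J=j\mid\mathcal G)$, $b_j=\|Q^j-U\|_1$ and $\bar b=\sum_jw_jb_j$. For each $l$,
$$\mathbb E\big[\|Q^J-Q^l\|_1\mid\mathcal G\big]\le\sum_{j\ne l}w_j(b_j+b_l)=\bar b+(1-2w_l)b_l.$$
Some $l$ satisfies $(1-2w_l)b_l\le(1-2/M)\bar b$. This is clear if some $w_l\ge1/2$. Otherwise, average with the weights $w_l/(1-2w_l)$, whose sum is at least $M/(M-2)$ by convexity. Selecting this $l$ gives expected distance at most $(3-2/M)o+2\epsilon_1$.

All remaining upper bounds in Theorem 4, including the cases $\ln M>S\wedge n$, follow from Theorem 1 and (1). So do those in Theorem 5 when $\gamma$ exceeds a small constant. From now on $\gamma$ is small, and Lemma 3 and (3) give
$$\epsilon_1+\mathbb E\sum_{i\in I}e_{iJ}\lesssim\gamma^6\Delta_M,\qquad\sum_i\ell(u_i)\lesssim\Delta_M.\tag{10}$$
Let $\theta\in(0,1]$. A bar denotes the average over $J$ given $\mathcal G$.

*Selection below the threshold.* Output $Q^{J'}$, where $J'$ is an independent draw from the law of $J$ given $\mathcal G$. For one symbol, put
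$$G=\mathbb E[\beta_J\wedge\beta_{J'}\mid\mathcal G]=\int_0^\infty\mathbb P(\beta_J>y\mid\mathcal G)^2\,dy,$$
and let $\mathbf G=\mathbb E\sum_iG_i$. Conditionally on $\mathcal G$,
$$\mathbb E|a_J-a_{J'}|=2\bar\beta-2\int_0^\infty\big(\mathbb P(a_J>y)^2+\mathbb P(a_J<-y)^2\big)dy\le2\bar\beta-G.$$
Apply the triangle inequality once through $U$ and once through $Q^J$, and average. By (9),
$$\mathbb E\|P-Q^{J'}\|_1\le3o-\tfrac12(\mathbf A+\mathbf G)+3\epsilon_1.\tag{11}$$

It remains to bound $\mathbf A+\mathbf G$ from below. Fix a symbol, and let $y_0$ be the least $y\ge0$ with $\mathbb P(\beta_J>y\mid\mathcal G)\le\theta$. The labels with $\beta_j\le y_0$ contribute at most $G/\theta$ to $\bar\beta$.

Comparing two independent labels shows that some $l$ satisfies $\beta_l+A_l+e_l\le G+2\bar A+2\bar e$. With this $l$, Lemma 8(1) and the arithmetic–geometric mean inequality give
$$\beta_j\lesssim\frac{A_j}\theta+\frac{G+\bar A+\bar e+e_j}{\theta^2}+\theta^3\ell.$$
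Use this for the labels with $\beta_j>y_0$, whose total probability is at most $\theta$. The result is
$$\bar\beta\lesssim\frac{G+\bar A}\theta+\frac{\bar e}{\theta^2}+\theta^4\ell.$$
By Lemma 3(1) and (2), $\frac34o\le\mathbb E\sum_{i\in I}(\bar\beta_i+2\bar A_i)$. Summing over $I$ and using (10),
$$\mathbf A+\mathbf G\ge c\theta o-C(\gamma^6/\theta+\theta^5)\Delta_M.$$
Take $\theta=2\gamma/c$. Then (11) is at most $(3-\gamma)o+C\gamma^5\Delta_M$.

*Aggregation below the threshold.* For each symbol, let $m^\pm$ be a lower quartile of $(a_J)_\pm$ given $\mathcal G$. Thus $(a_J)_\pm\ge m^\pm$ with probability at least $3/4$, and $(a_J)_\pm\le m^\pm$ with probability at least $1/4$. At most one of $m^\pm$ is positive, and $m^-\le u$.

Set $\mathsf m=\sum_im_i^+\wedge\sum_im_i^-$. Choose $\lambda_\pm\in[0,1]$ with $\lambda_\pm\sum_im_i^\pm=\mathsf m$. Then $u_i'=u_i+\lambda_+m_i^+-\lambda_-m_i^-$ defines a distribution $U'$. Each coordinate moves toward $q_i^J$, without passing it, with probability at least $3/4$. Hence
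$$\mathbb E\|Q^J-U'\|_1\le\mathbb E\|Q^J-U\|_1-\mathbb E\mathsf m.$$
By (9), the output $\hat Q=(U+U')/2$ satisfies
$$\mathbb E\|P-\hat Q\|_1\le2o-\tfrac12(\mathbf A+\mathbb E\mathsf m)+2\epsilon_1.\tag{12}$$

Fix a symbol. There is a label $l$ with $a_l\le m^+$ and $A_l+e_l\le4(\bar A+\bar e)$. For each $j$ with $a_j>0$, apply Lemma 8(1) if $a_l\ge0$, and Lemma 8(2) if $a_l<0$. Both $(W^2\ell)^{1/3}$ and $W^{3/5}\ell^{2/5}$ are at most $W/\theta+\theta^{3/2}\ell$. Averaging over $j$,
$$\mathbb E[(a_J)_+\mid\mathcal G]\lesssim\frac{\bar A+\bar e+m^+}\theta+\theta^{3/2}\ell.$$

Next, $\mathbb E_j(q^j-p)_+\le(a_j)_++2A_j$. For $a_j\ge0$ this follows from (2), and for $a_j<0$ from $(q^j-p)_+=(z-\beta_j)_+$. Also $\sum_i(q_i^J-p_i)_+=\frac12\|P-Q^J\|_1$. Consequently,
$$\mathbb E\Big[\tfrac12\|P-Q^J\|_1-\sum_{i\notin I}|p_i-q_i^J|\ \Big|\ \mathcal G\Big]\le\frac C\theta\Big(\sum_i\bar A_i+\sum_{i\in I}\bar e_i+\sum_im_i^+\Big)+C\theta^{3/2}\Delta_M.$$
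The same argument applies with $m^-$, so we may replace $\sum_im_i^+$ by $\mathsf m$. The left side has expectation at least $o/4$. By (10),
$$\mathbf A+\mathbb E\mathsf m\ge c\theta o-C(\gamma^6+\theta^{5/2})\Delta_M.$$
With $\theta=2\gamma/c$, the bound (12) is at most $(2-\gamma)o+C\gamma^{5/2}\Delta_M$. ∎

### G. Proof of Corollary 1

Both models satisfy $D(\mathcal Q)\lesssim K\ln(eS/K)$. For histograms, there are at most $(eS/K)^K$ partitions into $K$ intervals, and each gives at most $(1+S/K)^K$ level sets. For matrices, the entries are quadratic polynomials in $2K$ parameters. By Warren's theorem [23], $S\ge2K$ such polynomials have at most $(4eS/K)^{2K}$ strict sign patterns. Ties are removed by slightly raising the thresholds, and for $S<2K$ we use $D\le2S$. Theorem 1 now gives the upper bounds.

Both models contain all distributions that are constant on the cells of some partition into $K$ equal cells. For matrices, split the rows into $r$ equal groups and intersect these with the columns. Enlarging a model cannot decrease $R^1_{\rm agg}$. So the proof of (8) applies, with pairs of cells as blocks and $g=2S/K$. The required bound $cn^{-1/2}$ follows from two members of the same submodel. ∎

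## Appendix C: Proofs of the Lemmas

### A. Proof of Lemma 1

A $\mathsf{Poi}(np)$ mixture of the laws $\chi^2_{2j+1}$ is the noncentral chi-squared law with one degree of freedom and noncentrality $2np$. This identifies the law of $Y_i$.

The function $f^\sharp$ is even, and the convolution of $\kappa$ with $N(0,t/2)$ is $k$. Hence $\mathbb Ef^\sharp(Y_i)=Tf(p_i)$. Further,
$$|Tf(p)-f(p)|\le\int(2\sqrt p\,\delta|v|+\delta^2v^2)|k(v)|\,dv\lesssim\ell(p).$$
Four integrations by parts in the inversion formula give $(1+v^4)|\kappa(v)|\lesssim(1+t)^4e^{25t/4}$. ∎

### B. Proof of Lemma 2

Convolution with $k$ preserves moments,so $\omega_a$ has mass one and the second moment of $\tilde\nu_a$ does not depend on $a$. The hypothesis gives $0\le\omega_a\le2\omega$.

For $\phi:\mathbb N\to[0,1]$, let
$$\Phi(v)=\sum_j\phi(j)\,e^{-2v^2/t}\frac{(2v^2/t)^j}{j!}.$$
With $\zeta=\nu_a-\nu_{a'}$, we have $(1+\eta)(\tilde\nu_a-\tilde\nu_{a'})=\zeta-\zeta*k$. So the expectations of $\phi$ under the two mixtures differ by at most $2\|\Phi-\Phi*k\|_\infty$.

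The function $\Phi$ is entire, and $|\Phi(v+iy)|\le e^{4y^2/t}$. Cauchy's estimate on circles of radius $r$ gives $\|\Phi^{(r)}\|_\infty\le e^{4r^2/t}$. Applying Lemma 5 $r$ times,
$$\|\Phi-\Phi*k\|_\infty\le(\pi/8)^r(1+\|k\|_1)\,e^{4r^2/t}.$$
Take $r=\lfloor t/12\rfloor$, and note that $\ln(8/\pi)-1/3>0.6$. ∎

### C. Proof of Lemma 3

Split the data into three independent Poisson samples, and rename their common mean size $n$. The $\sigma$-field $\mathcal G$ contains three things.

- The whole first sample.
- The size $n'$ of the second sample, and its first $s_1$ observations in random order. Here $s_1$ is uniform on $\{0,\dots,n'\}$.
- The first $s_2$ symbols of a random ordering of the alphabet, with their variables $Y_i$ from the third sample. Here $s_2$ is uniform on $\{0,\dots,\lceil S/2\rceil-1\}$.

Let $I$ be the set of the other $S-s_2$ symbols. Part 1 is immediate.

Let $\xi$ be a further observation from $P$. Its law is $U$ given $\mathcal G$, and $\mathbb E[P\mid\mathcal G,J]$ given $(\mathcal G,J)$. The chain rule over $s_1$ gives
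$$I(J;\xi\mid\mathcal G)\le\mathbb E\frac{\ln M}{n'+1}\le\frac{\ln M}n.$$
Pinsker's inequality proves part 2.

For $i\in I$, let $F_{iJ}$ and $F_i$ be the laws of $Y_i$ given $(\mathcal G,J)$ and given $\mathcal G$. The next symbol in the ordering is uniform on $I$. So the chain rule over $s_2$ gives
$$\mathbb E\sum_{i\in I}\mathsf{KL}(F_{iJ}\|F_i)\le2\ln M.$$

For $i\in I$, the variable $Y_i$ is independent of $\mathcal G$ given $P$. By Lemma 1, $e_{iJ}=\sup_f|\int f^\sharp\,d(F_{iJ}-F_i)|$. For $y\ge0$ and 1-Lipschitz $f$,
$$|f^\sharp(y)-f^\sharp(\sqrt{u_i})|\lesssim e^{7t}\big(|y^2-u_i|+\delta|y-\sqrt{u_i}|\big)\lesssim e^{7t}\Psi_i(y),$$
where $\Psi_i(y)=|y^2-u_i|+1/n$. The squared Hellinger distance is at most $\mathsf{KL}$, so the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{i\in I}e_{iJ}\lesssim e^{7t}\sqrt{\ln M}\,\Big(\sum_i\mathbb E\Psi_i(Y_i)^2\Big)^{1/2}.$$
The posterior mean has no larger squared error than the empirical probabilities of the first sample, so $\mathbb E\|P-U\|_2^2\le1/n$. Hence $\sum_i\mathbb E\Psi_i(Y_i)^2\lesssim1/n+S/n^2\lesssim t/n$. Part 3 follows from (3). ∎

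### D. Proof of Lemma 6

Clip distance estimates to $[0,2]$. Order the observations at random, and give the rule the first $\mathsf{Poi}(n)$ of them. This simulates a sample from $\tilde P/\Sigma$ unless too few observations are available. When $\Sigma\ge3/4$, that has probability $O(1/n)$ by Chebyshev's inequality. Finally, $\mathbb P(\Sigma<3/4)\le4\mathbb E|\Sigma-1|$, the losses are 4-Lipschitz in $P$, and $\|\tilde P-\tilde P/\Sigma\|_1=|\Sigma-1|$. ∎

### E. Proof of Lemma 7

With $x_0=S^{-1/2}$ we have
$$(x_0+\delta v)^2=\frac{1+\lambda(v+\lambda v^2/4)}S.$$
Since $\lambda\le1/2$, the equation $z=v+\lambda v^2/4$ has a solution $v(z)$ on $[-1,1]$ that is uniformly bounded together with its first three derivatives. Let $\nu_a$ be the law of $v(z)$ under $\mu_a$, and let $\nu_*$ be one of these laws.

Expand $z\mapsto k(y-v(z))$ at zero with a remainder of order $r$. The lower moments cancel, so $|(\nu_a-\nu_*)*k|\le\eta'\omega$ with $\eta'=C\eta$. Lemma 2 applies.

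Draw $z\sim\mu_a$. Independently of $z$, set $V=v(z)$ with probability $1/(1+\eta')$, and otherwise draw $V\sim\omega_a$. Put $\tilde p=(x_0+\delta V)^2$ and $X\sim\mathsf{Poi}(2n\tilde p)$. Parts 1 and 2 follow.

For part 3, we have $\mathbb E\|\tilde P-P^\circ\|_1\lesssim\lambda\eta$. Given the indices, the $z_i$ are independent and centered. Hence $\mathbb E|\sum_ip_i^\circ-1|\le\lambda/\sqrt S\le2/\sqrt n$. Apply Lemma 6. ∎

### F. Proof of Lemma 8

*Test functions.* For $\sigma\ge\ell$ and $r\in\{2,3\}$, put $\psi_r(y)=y\min\{y/\sigma,1\}^{r-1}$. We construct $C$-Lipschitz functions $g_2,g_3$ with
$$Tg_r=g_r,\qquad g_r(p)\asymp\psi_r(p-u)\ \ (p\ge u),\qquad(-1)^rg_r(p)\asymp\psi_r(u-p)\ \ (p\le u).\tag{13}$$

Define $w$ by $w(2v)=(v-\sin v)^2/v^6$. It is even and entire of exponential type $1$, and $w(v)\asymp(1+|v|)^{-4}$ on $\mathbb R$. Choose $s\ge\delta$ with $s(\sqrt u+s)=\sigma$. Define $\varphi$ by $\varphi(u)=0$ and
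$$\varphi'(x^2)=\frac1\sigma\Big[w\Big(\frac{x-\sqrt u}s\Big)+w\Big(\frac{x+\sqrt u}s\Big)\Big].$$
Then $0<\varphi'\lesssim1/\sigma$ and $\int_0^\infty\varphi'\lesssim1$. If $|p-u|\le\sigma$, then $|\sqrt p-\sqrt u|\le2s$, and so $\varphi'(p)\gtrsim1/\sigma$. Thus $|\varphi(p)|\asymp\min\{|p-u|/\sigma,1\}$.

The functions $g_r(p)=\int_u^p\varphi^{r-1}$ therefore satisfy the size bounds in (13). Moreover, $x\mapsto g_r(x^2)$ is entire of exponential type at most $2/\delta$, and has polynomial growth on $\mathbb R$. Its spectrum lies in $[-2/\delta,2/\delta]$, so $Tg_r=g_r$. In particular,
$$|\mathbb E_jg_r(p)-\mathbb E_lg_r(p)|\lesssim e_j+e_l.\tag{14}$$

*Long jumps.* Suppose $A_j\le W$ and $\beta_j\ge2W>0$, and put $y=\beta_j^2/(4W)$. By (2), $\mathbb E_jz_-\ge\beta_j/2$, while the values $z_-\le y$ contribute at most $yW/\beta_j=\beta_j/4$. Hence
$$\mathbb E_j\psi_r(z_-)\ge\frac{\beta_j}4\min\Big\{\frac{\beta_j^2}{4W\sigma},1\Big\}^{r-1}.\tag{15}$$
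Note also that $A_j=0$ forces $\beta_j=0$, by (2).

*Part 1.* Take $\sigma=\ell$. By (13), (14) and (2),
$$\mathbb E_j\psi_2(z_-)\lesssim\mathbb E_l|p-u|+e_j+e_l\lesssim H.$$
Either $\beta_j\le2A_j$, or (15) with $W=A_j$ gives one of $\beta_j\lesssim H$ and $\beta_j^3\lesssim A_jH\ell$.

*Part 2.* Let $b=\beta_j\vee\beta_l$, and let $K$ be a large constant. We may assume $b>KW>0$. Take $\sigma=\ell+Kb$.

Under $j$ we have $g_3(p)=g_3(u+z_+)+g_3(u-z_-)$. Under $l$ the same holds with $z_+$ and $z_-$ exchanged. Therefore
$$\mathbb E_jg_3\le C(b^3/\sigma^2+A_j)-c\,\mathbb E_j\psi_3(z_-),\qquad\mathbb E_lg_3\ge-C(b^3/\sigma^2+A_l)+c\,\mathbb E_l\psi_3(z_-).$$
Combine these with (14), and apply (15) to the label that attains $b$. With $y=b^2/(4W)\ge Kb/4$,
$$b\min\{y/\sigma,1\}^2\le C(W+b^3/\sigma^2),$$
where $C$ does not depend on $K$.

The right side is at most $2Cb/K$, so $y<\sigma$ for large $K$. Since $y\ge Kb/4$, the term $Cb^3/\sigma^2$ can then be absorbed into the left side. This leaves
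$$b^5\lesssim W^3\sigma^2\lesssim W^3\ell^2+K^2W^3b^2\le W^3\ell^2+b^5/K.$$
For large $K$ we conclude that $b\lesssim W^{3/5}\ell^{2/5}$. ∎
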